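\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\ba}{\bm{a}}
\newcommand{\one}{\bm{1}}
\allowdisplaybreaks


\begin{document}
\title{Nearly Tight Capacity Bounds for Heterogeneous Distributed Attribute-Based Private Access Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), a user retrieves the record that matches its attributes from non-colluding servers. Each server verifies one attribute and learns nothing about the others, and a user who follows the protocol learns no other record. In the heterogeneous version (HetDAPAC), only $D$ attributes have dedicated servers, and a central server verifies the rest and shares them. For attributes with $K$ possible values, Meel and Ulukus achieved the rate $\frac{1}{K+1}$ and left upper bounds open. For all $D,K\geq 2$, we achieve the higher rate $\frac{D}{DK+1}$ with less common randomness, and we prove that no scheme, linear or not, has rate above $\frac1K$. The optimal download cost and the minimum common randomness, per message symbol, are thereby determined to within $\frac1D$. For $D\geq3$, we also improve the trade-off between rate and load ratio, and prove a converse that matches it up to a factor tending to $1$ as $K\to\infty$, uniformly in $D$ and in the load ratio. In particular, the DAPAC capacity with at least three attributes is $\frac{1+o(1)}{2K}$ as $K\to\infty$. With two attributes, it is exactly $\frac1{K+1}$. The exact HetDAPAC capacity remains open.
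\end{abstract}

\section{Introduction}
Attribute-based encryption \cite{SW} ties access to a record to the attributes of the person requesting it. An authority that checks all of these attributes can often identify that person, which motivates dividing the checks among several authorities \cite{Chase}. The resulting cryptographic systems rest on computational assumptions.

Jafarpisheh, Mirmohseni and Maddah-Ali \cite{JMM} posed the information-theoretic version of this problem, called distributed attribute-based private access control (DAPAC). They achieved the rate $\frac1{2K}$, where $K$ is the number of values of an attribute. Meel and Ulukus \cite{MUconf,MU} introduced heterogeneous DAPAC (HetDAPAC), in which only $D$ of the $N$ attributes are sensitive and the others are handled by a central server. Their main theorem gives the rate $\frac{1}{K+1}$, using $K$ symbols of common randomness per message symbol. A second scheme in \cite{MU} has rate $\frac{D+1}{2KD}$ and spreads the download more evenly. These are the best rates we know of. Upper bounds for both models, and the optimal trade-off between rate and server load, are listed as open in \cite{MU}. Both models are related to private information retrieval (PIR) \cite{CGKS,SJpir} and symmetric PIR (SPIR) \cite{GIKM,SJspir}, including their versions with non-replicated storage \cite{AKT,RTY,MUgraph}. In those versions the storage pattern is fixed, whereas here the messages that a server may use depend on the demand.

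\textbf{Our contributions:} We show that the HetDAPAC capacity $C$ satisfies
\begin{align}\label{eq:headline}
K\leq \frac1C\leq K+\frac1D \qquad\text{for all } D,K\geq2,
\end{align}
where the bound available from \cite{MU} is $\frac1C\leq K+1$. The minimum common randomness per message symbol lies between $K-1$ and $K-1+\frac1D$. Both converse bounds hold for arbitrary schemes in the model of \cite{MU}.

Our scheme arranges the messages in a $D$-dimensional array. As in \cite{MU}, the central server supplies a masked sum over each slice of the array, and each dedicated server supplies a perturbed version of one such sum. This cancellation goes back to \cite{CGKS}, and its masked form to \cite{GIKM,SJspir}. We use one set of coefficients for all $D$ directions. The slice sums in every direction then have the same total, and $D-1$ of them need not be sent.

Our converse uses a standard device from \cite{SJpir}, also used for non-replicated storage in \cite{AKT}: condition on some of the messages, and use privacy to change the demand. We apply it to nested boxes in the array. Enlarging a box by one value in every direction must raise the average total entropy of the answers by a full message, and this can be done $K$ times.

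Next, we study the division of the download between the servers. We find the exact optimal rate for all load ratios up to that of our first scheme. For larger load ratios and $D\geq3$, a second scheme improves on the trade-off of \cite{MU}. A refined converse, in which the sides of the box grow at independent random times, shows that the new trade-off is asymptotically optimal as $K\to\infty$. It follows that the factor of two between the achievable rates of \cite{JMM} and \cite{MU} is, for large $K$, a gap between the capacities themselves.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Sections~\ref{sec:s1} and~\ref{sec:c1} prove \eqref{eq:headline}. Sections~\ref{sec:s2} and~\ref{sec:c2} treat the trade-off, and Section~\ref{sec:end} discusses what is left open.

\section{Background and System Model}\label{sec:model}
We use the model of \cite{MU}. Throughout, $K,D\geq2$, $[n]=\{1,\ldots,n\}$, and entropies are in $q$-ary units. We write $e_n$ for the $n$th unit vector and $\one$ for the all-ones vector.

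\subsection{DAPAC System}
An $(N,K)$ DAPAC system has $N$ non-colluding servers and one message for each of the $K^N$ attribute vectors. The messages are independent and uniform on $\F_q^L$. Server $n$ verifies the user's $n$th attribute, and may use only the messages that agree with the user in that attribute. The servers share common randomness $\cS$, which is independent of the messages and hidden from the user. Formally, this is the system below with $D=N$ and with an empty answer from the central server. Our converse proofs cover this case too.

\subsection{HetDAPAC System}
An $(N,D,K)$ HetDAPAC system, $N>D$, has dedicated servers $1,\ldots,D$ and a central server $D+1$.

\subsubsection{Verification Phase}
Server $n\in[D]$ verifies attribute $n$. Server $D+1$ verifies the last $N-D$ attributes and announces them to the other servers. No answer involves a message that disagrees with these public attributes, so we fix them and drop them from the notation. The user is then described by $\bv\in[K]^D$, and the messages are $\W=(W_{\bu})_{\bu\in[K]^D}$. For $T\subseteq[K]^D$, let $W_T=(W_{\bu})_{\bu\in T}$, and let $\overline T$ be the complement of $T$. The \emph{slices} of the array are
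\begin{align}
\U(n,k)=\{\bu\in[K]^D: u_n=k\},\qquad n\in[D],\ k\in[K].
\end{align}

\subsubsection{Message Retrieval Phase}
The user sends queries $Q^{\bv}=(Q_1^{\bv},\ldots,Q_{D+1}^{\bv})$, which are independent of $(\W,\cS)$, and receives answers $A^{\bv}=(A_1^{\bv},\ldots,A_{D+1}^{\bv})$. For $n\in[D]$, the answer $A_n^{\bv}$ is a function of $(v_n,Q_n^{\bv},W_{\U(n,v_n)},\cS)$. The answer $A_{D+1}^{\bv}$ is a function of $(Q_{D+1}^{\bv},\W,\cS)$. For every $\bv$, a scheme must satisfy
\begin{align}
\text{[Correctness]}&\quad H(W_{\bv}\mid Q^{\bv},A^{\bv})=0,\label{eq:correct}\\
\text{[Database Secrecy]}&\quad I(W_{\overline{\{\bv\}}};Q^{\bv},A^{\bv})=0.\label{eq:secret}
\end{align}
As in \cite{MU}, secrecy concerns a user who sends the prescribed queries. \emph{Attribute privacy} requires that the distribution of $Q_n^{\bv}$ depend on $\bv$ only through $v_n$ for $n\in[D]$, and that the distribution of $Q_{D+1}^{\bv}$ not depend on $\bv$. This restates the mutual information constraints of \cite{MU} for a prior of full support.

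Let $\Delta_cL$ be the number of symbols downloaded from the central server, and $\Delta_dL$ the total number downloaded from the dedicated servers. The length of an answer may depend on the query and the verified attribute. In that case we take expectations over the queries and a uniform $\bv$. The \emph{rate} and the \emph{load ratio} are
\begin{align}\label{eq:rate}
R=\frac{1}{\Delta_c+\Delta_d},\qquad \ell=\frac{\Delta_d}{D\Delta_c}.
\end{align}
When the dedicated servers have equal loads, as our schemes can all be arranged to have, this is the load ratio of \cite{MU}. The capacity $C$ is the supremum of $R$ over all schemes and all $L$. For positive rational $\ell$ or $\ell=\infty$, let $C(\ell)$ be the supremum over schemes with load ratio $\ell$. We write $C_{\mathrm{DAPAC}}$ for the $(N,K)$ DAPAC capacity. By \eqref{eq:rate},
\begin{align}\label{eq:convert}
R=\frac{2+D\ell}{1+D\ell}\cdot\frac{1}{2\Delta_c+\Delta_d},
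\end{align}
where the first factor is $1$ at $\ell=\infty$.

\section{Results}\label{sec:results}
The first two theorems give \eqref{eq:headline}. All results hold over every finite field.

\begin{theorem}\label{thm1}
For every $(N,D,K)$ HetDAPAC system with $D,K\geq2$, there is a scheme with
\begin{align}
R=\frac{D}{DK+1},\qquad \ell=\ell_0:=\frac{1}{D(K-1)+1},\qquad H(\cS)=\Big(K-1+\frac1D\Big)L.
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
For $D,K\geq2$, every $(N,D,K)$ HetDAPAC scheme satisfies
\begin{align}
R\leq\frac1K,\qquad H(\cS)\geq(K-1)L.
\end{align}
\end{theorem}

The proofs are in Sections~\ref{sec:s1} and~\ref{sec:c1}. Theorem~\ref{thm1} improves both the rate $\frac1{K+1}$ and the randomness $KL$ of \cite[Theorem~1]{MU}. By Theorem~\ref{thm2}, both quantities are asymptotically optimal as $D\to\infty$, for each fixed $K$.

\begin{remark}\label{rem:two}
For $D=2$, the higher rate $\frac{3}{3K+1}$ is achievable. Thus $K\leq\frac1C\leq K+\frac1{\max\{D,3\}}$ for all $D\geq2$.
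\end{remark}

\begin{remark}\label{rem:small}
For $0<\ell\leq\ell_0$, we have $C(\ell)=\frac{D\ell}{1+D\ell}$. Hence the scheme of Theorem~\ref{thm1} is exactly optimal at its load ratio, and so is the first scheme of \cite{MU} at its load ratio $\frac1{KD}$.
\end{remark}

\begin{remark}\label{rem:dapac2}
For $N=2$, we have $C_{\mathrm{DAPAC}}=\frac1{K+1}$.
\end{remark}

These remarks are proved in Sections~\ref{sec:two} and~\ref{sec:remarks}. The next two theorems concern larger load ratios.

\begin{theorem}\label{thm3}
Let $D\geq3$ and $K\geq2$. There is a scheme with $\Delta_c=0$ and $\Delta_d=2K-1+\frac1{D-1}$, which is also a $(D,K)$ DAPAC scheme. Moreover, for every $\ell\geq\ell_0$,
\begin{align}\label{eq:inner}
C(\ell)\geq\frac{2+D\ell}{1+D\ell}\cdot\frac{1}{2K-1+2/D}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm4}
Let $D\geq3$ and $K\geq2$, and put
\begin{align}
\gamma_{D,K}=\frac{12}{D(D+1)}\Big(1+\sum_{j=1}^{K-2}\frac1{j^{D-2}}\Big).
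\end{align}
Every scheme satisfies $2\Delta_c+\Delta_d\geq2K-2-\gamma_{D,K}$. Hence, for every $\ell$,
\begin{align}\label{eq:outer}
C(\ell)\leq\frac{2+D\ell}{1+D\ell}\cdot\frac{1}{2K-2-\gamma_{D,K}}.
\end{align}
\end{theorem}

The proofs are in Sections~\ref{sec:s2} and~\ref{sec:c2}. Note that $\gamma_{D,K}\leq K-1$, so the last denominator is positive. Also, $\gamma_{3,K}\leq2+\ln K$, and $\gamma_{D,K}<\frac{32}{D(D+1)}$ for $D\geq4$. The ratio of the bounds \eqref{eq:inner} and \eqref{eq:outer} therefore tends to $1$ as $K\to\infty$, uniformly in $D\geq3$ and $\ell\geq\ell_0$.

\begin{remark}\label{rem:compare}
For $D\geq3$, these results strictly improve the trade-off of \cite{MU} at every $\ell>\frac1{KD}$. For example, at $\ell=\frac{D-1}{D}$ the rate $\frac{D+1}{2KD}$ of \cite[Theorem~2]{MU} becomes $\frac{D+1}{2KD-D+2}$.
\end{remark}

Remark~\ref{rem:compare} is proved in Section~\ref{sec:share}. Theorems~\ref{thm3} and~\ref{thm4} with $D=N$ and $\Delta_c=0$ give the following.

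\begin{remark}
For $N\geq3$,
\begin{align}
2K-2-\gamma_{N,K}\leq\frac1{C_{\mathrm{DAPAC}}}\leq2K-1+\frac1{N-1}.
\end{align}
Together with \eqref{eq:headline}, this gives $C/C_{\mathrm{DAPAC}}\to2$ as $K\to\infty$ whenever $N>D\geq2$.
\end{remark}

\section{Proof of Theorem \ref{thm1}: Proposed Scheme 1}\label{sec:s1}
We begin with the $(3,2,2)$ system, for which \cite{MU} obtains the rate $\frac13$.

\begin{example}\label{ex1}
Let the sensitive attributes take values in $\{a,b\}$ and $\{1,2\}$, and let $\bv=(a,2)$ and $L=2$. The user draws four independent uniform vectors $h_{\bu}\in\F_q^2$ and sends them to server $3$. Server $1$ receives $(h_{a1},h_{a2}+e_1)$, and server $2$ receives $(h_{a2}+e_2,h_{b2})$. Table~\ref{tab1} lists the answers, where $x_{\bu}=h_{\bu}^TW_{\bu}$ and $s_0,s_{11},s_{21}$ are independent uniform symbols.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|l|}
\hline
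server & answer\\ \hline
server 1 & $x_{a1}+x_{a2}+W_{a2}(1)+s_{11}$\\ \hline
server 2 & $x_{a2}+x_{b2}+W_{a2}(2)+s_0-s_{21}$\\ \hline
 & $x_{a1}+x_{a2}+x_{b1}+x_{b2}+s_0$\\
server 3 & $x_{a1}+x_{a2}+s_{11}$\\
 & $x_{a1}+x_{b1}+s_{21}$\\ \hline
\end{tabular}
\caption{Answers for $\bv=(a,2)$.}\label{tab1}
\end{table}

The second symbol of server $3$ cancels the interference at server $1$. The difference of its first and third symbols cancels the interference at server $2$. The rate is $\frac25$.
\end{example}

\subsection{Proposed Scheme 1}
Let $L=D$. Longer messages are handled in independent blocks.

\subsubsection{Query Construction}
The user draws independent uniform vectors $h_{\bu}\in\F_q^D$, $\bu\in[K]^D$, and sends all of them to server $D+1$. Server $n\in[D]$ receives $(h^{(n)}_{\bu})_{\bu\in\U(n,v_n)}$, where
\begin{align}\label{eq:query}
h^{(n)}_{\bv}=h_{\bv}+e_n,\qquad h^{(n)}_{\bu}=h_{\bu}\quad\text{for }\bu\neq\bv.
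\end{align}

\subsubsection{Answer Generation}
The common randomness consists of $D(K-1)+1$ independent uniform symbols, namely $s_0$ and $s_{nk}$ for $n\in[D]$, $k\in[K-1]$. Set $s_{nK}=s_0-\sum_{k<K}s_{nk}$, and define
\begin{align}
Y_0=\sum_{\bu\in[K]^D}h_{\bu}^TW_{\bu}+s_0,\qquad Y_{nk}=\sum_{\bu\in\U(n,k)}h_{\bu}^TW_{\bu}+s_{nk}.
\end{align}
The central server returns $Y_0$ and all $Y_{nk}$ with $n\in[D]$ and $k\in[K-1]$. Server $n\in[D]$ returns
\begin{align}\label{eq:answer}
A_n^{\bv}=\sum_{\bu\in\U(n,v_n)}(h^{(n)}_{\bu})^TW_{\bu}+s_{nv_n}=Y_{nv_n}+W_{\bv}(n).
\end{align}

\paragraph{Correctness} For each $n$, the slices $\U(n,k)$ partition the array, so $\sum_{k=1}^KY_{nk}=Y_0$. The user can therefore compute every $Y_{nk}$, and \eqref{eq:answer} yields $W_{\bv}(n)$. The central server sends $D(K-1)+1$ symbols and each dedicated server sends one. This gives the stated values of $R$, $\ell$ and $H(\cS)$.

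\paragraph{Attribute Privacy} Each server receives independent uniform vectors, indexed by the messages it may use. This distribution depends only on the attributes known to that server.

\paragraph{Database Secrecy} The symbols of $A_{D+1}^{\bv}$ carry independent uniform masks, so $A_{D+1}^{\bv}$ is independent of $(Q^{\bv},\W)$. Hence $(Q^{\bv},A_{D+1}^{\bv},W_{\bv})$ is independent of $W_{\overline{\{\bv\}}}$. By \eqref{eq:answer}, the other answers are functions of this triple, and \eqref{eq:secret} follows. \qed

\subsection{Proof of Remark \ref{rem:two}: Two Dedicated Servers}\label{sec:two}
Let $D=2$ and $L=3$, and write $\bu=(i,j)$. The user makes the following independent choices:
\begin{itemize}
\item a uniform function $g:[K]\to\{0,1\}$;
\item a uniform nonzero vector $h_{\bu}\in\F_q^3$ for each $\bu\neq\bv$;
\item a uniform ordered basis $(b_0,b_1,b_2)$ of $\F_q^3$.
\end{itemize}
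Set $h_{\bv}=b_0$, and let $g'$ be $g$ with its value at $v_2$ flipped. Let $z\in\F_q^{3K}$ have the entries
\begin{align}
x_{i\beta}=\sum_{j:\,g(j)=\beta}h_{ij}^TW_{ij},\qquad y_j=\sum_{i}h_{ij}^TW_{ij},\qquad i,j\in[K],\ \beta\in\{0,1\}.
\end{align}
Then $z$ lies in the subspace $\Lambda_g$ defined by the two independent equations $\sum_ix_{i\beta}=\sum_{j:g(j)=\beta}y_j$. The user also draws a uniform isomorphism $M:\F_q^{3K-2}\to\Lambda_g$, viewed as a matrix. The common randomness $\cS$ is uniform on $\F_q^{3K-2}$.

The central server receives $(h,g,M)$ and returns $M^{-1}z+\cS$, from which the user computes $z+M\cS$. Server $1$ receives $g'$, its part of $h$ with $b_1$ in place of $b_0$, and the two rows of $M$ indexed by $x_{v_10}$ and $x_{v_11}$. It returns the two corresponding entries of $z+M\cS$, computed with $g'$ and $b_1$. Server $2$ receives its part of $h$ with $b_2$ in place of $b_0$, and the row of $M$ indexed by $y_{v_2}$. It returns the corresponding entry, computed with $b_2$.

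Subtracting the true entries of $z+M\cS$ leaves $-b_0^TW_{\bv}$, $b_1^TW_{\bv}$ and $(b_2-b_0)^TW_{\bv}$, which determine $W_{\bv}$. For privacy, $g'$ is uniform and each $b_r$ is a uniform nonzero vector. On $\Lambda_g$, the coordinates $x_{v_10},x_{v_11}$ are linearly independent since $K\geq2$, and $y_{v_2}$ is nonzero. So, whatever $g$ and $\bv$ are, server $1$ sees a uniform pair of linearly independent rows and server $2$ sees a uniform nonzero row. Secrecy follows as in Scheme~1. The download is $3K+1$ symbols. Exchanging servers $1$ and $2$ in a second block equalizes their loads. \qed

\section{Proof of Theorem \ref{thm2}: Converse}\label{sec:c1}
Fix any scheme. For $T\subseteq[K]^D$, we measure the uncertainty in the answers when only the messages in $T$ are unknown:
\begin{align}
f_n^{\bv}(T)=H(A_n^{\bv}\mid Q^{\bv},\cS,W_{\overline T}),\qquad F^{\bv}(T)=H(A^{\bv}\mid Q^{\bv},\cS,W_{\overline T}).
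\end{align}
These functions vanish on the empty set, and $F^{\bv}\leq\sum_{n=1}^{D+1}f_n^{\bv}$.

\subsection{Entropy on Boxes}
\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The function $f_{D+1}^{\bv}$ does not depend on $\bv$. For $n\in[D]$, the function $f_n^{\bv}$ depends on $\bv$ only through $v_n$, and $f_n^{\bv}(T)=f_n^{\bv}(T\cap\U(n,v_n))$.
\item[(ii)] For disjoint $T$ and $X$, and every $n\in[D+1]$,
\[
0\leq f_n^{\bv}(T\cup X)-f_n^{\bv}(T)\leq F^{\bv}(T\cup X)-F^{\bv}(T).
\]
The middle expression does not increase when $T$ is enlarged within $\overline X$.
\item[(iii)] If $\bv\in T$, then $F^{\bv}(T)-F^{\bv}(T\setminus\{\bv\})=L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The queries are independent of $(\W,\cS)$, so $Q^{\bv}$ may be replaced by $Q_n^{\bv}$ in the definition of $f_n^{\bv}$. By attribute privacy, the distribution of $(Q_n^{\bv},A_n^{\bv},\W,\cS)$ depends only on $v_n$ for $n\in[D]$, and does not depend on $\bv$ for $n=D+1$. For $n\in[D]$, the messages outside $\U(n,v_n)$ are independent of $(Q_n^{\bv},A_n^{\bv},\cS,W_{\U(n,v_n)})$. This proves (i). Next, by independence of the messages,
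\begin{align}
f_n^{\bv}(T\cup X)-f_n^{\bv}(T)&=I(W_X;A_n^{\bv}\mid Q^{\bv},\cS,W_{\overline{T\cup X}})\notag\\
&=|X|L-H(W_X\mid A_n^{\bv},Q^{\bv},\cS,W_{\overline{T\cup X}}).
\end{align}
The same identity holds for $F^{\bv}$, with $A^{\bv}$ in place of $A_n^{\bv}$. Since conditioning reduces entropy, (ii) follows. Taking $X=\{\bv\}$ and using \eqref{eq:correct} gives (iii).
\end{proof}

A \emph{box} of shape $\ba\in\{0,\ldots,K\}^D$ is a set $B=B_1\times\cdots\times B_D$ with $B_n\subseteq[K]$ and $|B_n|=a_n$. Given $\bv\in B$ and an ordering $n_1,\ldots,n_D$ of $[D]$, we partition $B$ according to the last coordinate in which a point agrees with $\bv$:
\begin{align}
X_0&=\{\bu\in B: u_n\neq v_n\text{ for all }n\in[D]\},\\
X_i&=\{\bu\in B: u_{n_i}=v_{n_i},\ u_{n_l}\neq v_{n_l}\text{ for all }l>i\},\qquad i\in[D].
\end{align}
In particular, $\bv\in X_D=B\cap\U(n_D,v_{n_D})$.

\begin{lemma}\label{lem:peel}
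With this notation,
\begin{align}\label{eq:peel}
f_{D+1}^{\bv}(X_0)+\sum_{i=1}^Df_{n_i}^{\bv}(X_i\setminus\{\bv\})\leq F^{\bv}(B\setminus\{\bv\})\leq\sum_{n=1}^{D+1}f_n^{\bv}(B)-L.
\end{align}
\end{lemma}
\begin{proof}
Let $Z_i=(X_0\cup\cdots\cup X_i)\setminus\{\bv\}$. By Lemma~\ref{lem:basic}(ii), $F^{\bv}(Z_0)\geq f_{D+1}^{\bv}(X_0)$. For $i\geq1$, the slice $\U(n_i,v_{n_i})$ misses $Z_{i-1}$ and meets $Z_i$ in $X_i\setminus\{\bv\}$. Parts (ii) and (i) then give
\[
F^{\bv}(Z_i)-F^{\bv}(Z_{i-1})\geq f_{n_i}^{\bv}(Z_i)-f_{n_i}^{\bv}(Z_{i-1})=f_{n_i}^{\bv}(X_i\setminus\{\bv\}).
\]
Summing over $i$ proves the first inequality. The second follows from part (iii) and $F^{\bv}\leq\sum_nf_n^{\bv}$.
\end{proof}

We now average over boxes. Write $f_{D+1}$ for $f_{D+1}^{\bv}$, and $f_{n,k}$ for $f_n^{\bv}$ when $v_n=k$. Let $B_1,\ldots,B_D$ be independent uniform subsets of $[K]$ of sizes $a_1,\ldots,a_D$, and let $k\in[K]$ be uniform and independent of them. Define
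\begin{align}
\Psi(\ba)&=\E f_{D+1}(B_1\times\cdots\times B_D),\\
\Phi_n(\ba)&=\E f_{n,k}(B_1\times\cdots\times B_{n-1}\times\{k\}\times B_{n+1}\times\cdots\times B_D).
\end{align}
These functions are nondecreasing in each coordinate, and $\Phi_n$ does not depend on $a_n$. They vanish at $\ba=\bm0$, because $D\geq2$. Given its query, the entropy of an answer is at most its length, so
\begin{align}\label{eq:budget}
\Psi(K\one)\leq\Delta_cL,\qquad\sum_{n=1}^D\Phi_n(K\one)\leq\Delta_dL.
\end{align}

Suppose $\ba\in[K]^D$, the box $B$ is uniform among boxes of shape $\ba$, and $\bv$ is uniform in $B$. Then the pairs $(B_n,v_n)$ are independent, $v_n$ is uniform on $[K]$, and $B_n\setminus\{v_n\}$ is a uniform subset of size $a_n-1$. By Lemma~\ref{lem:basic}(i),
\begin{align}
\E f_{D+1}^{\bv}(B)&=\Psi(\ba), & \E f_{D+1}^{\bv}(X_0)&=\Psi(\ba-\one),\label{eq:avg1}\\
\E f_n^{\bv}(B)&=\Phi_n(\ba), & \E f_{n_i}^{\bv}(X_i)&=\Phi_{n_i}\Big(\ba-\sum_{l>i}e_{n_l}\Big).\label{eq:avg2}
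\end{align}

\subsection{Bounds on Rate and Common Randomness}
Let $G(j)=\Psi(j\one)+\sum_{n=1}^D\Phi_n(j\one)$, and average \eqref{eq:peel} with $\ba=j\one$, $j\in[K]$. Since $D\geq2$, the set $X_i\setminus\{\bv\}$ contains all points of $B$ that agree with $\bv$ in coordinate $n_i$ and in no other. The average of $f_{n_i}^{\bv}$ on this smaller set is $\Phi_{n_i}((j-1)\one)$. Hence
\begin{align}\label{eq:step}
G(j-1)\leq\E F^{\bv}(B\setminus\{\bv\})\leq G(j)-L.
\end{align}
As $G(0)=0$, induction gives
\begin{align}\label{eq:G}
G(j)\geq jL,\qquad 0\leq j\leq K.
\end{align}
With \eqref{eq:budget}, this shows $\Delta_c+\Delta_d\geq K$, that is, $R\leq\frac1K$.

For the common randomness, take $j=K$ in \eqref{eq:step}. Then $B$ is the whole array, so by \eqref{eq:G} some $\bv$ satisfies $H(A^{\bv}\mid Q^{\bv},\cS,W_{\bv})\geq(K-1)L$. Conditions \eqref{eq:correct} and \eqref{eq:secret} imply that $(Q^{\bv},A^{\bv},W_{\bv})$ is independent of $W_{\overline{\{\bv\}}}$. Therefore
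\begin{align}
(K-1)L\leq H(A^{\bv}\mid Q^{\bv},W_{\bv})=H(A^{\bv}\mid Q^{\bv},\W)\leq H(\cS),
\end{align}
where the last step holds because $Q^{\bv}$, $\W$ and $\cS$ determine the answers. \qed

\subsection{Proofs of Remarks \ref{rem:small} and \ref{rem:dapac2}}\label{sec:remarks}
Both proofs use the observation from SPIR \cite{SJspir} that a single answer reveals nothing about the desired message:
\begin{align}\label{eq:single}
I(W_{\bv};A_n^{\bv}\mid Q^{\bv})=0,\qquad n\in[D+1].
\end{align}
To see this, choose $\bv'\neq\bv$, with $v'_n=v_n$ if $n\leq D$. By \eqref{eq:secret}, $(Q_n^{\bv'},A_n^{\bv'})$ is independent of $W_{\bv}$. By attribute privacy, so is $(Q_n^{\bv},A_n^{\bv})$. Given $Q_n^{\bv}$, the other queries are independent of $(A_n^{\bv},\W)$, which proves \eqref{eq:single}.

For Remark~\ref{rem:small}, \eqref{eq:correct} and \eqref{eq:single} give
\[
L=I(W_{\bv};A_1^{\bv},\ldots,A_D^{\bv}\mid A_{D+1}^{\bv},Q^{\bv})\leq\sum_{n=1}^DH(A_n^{\bv}\mid Q^{\bv}).
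\]
Thus $\Delta_d\geq1$, and $R=\frac{D\ell}{(1+D\ell)\Delta_d}\leq\frac{D\ell}{1+D\ell}$. Scheme~1 has $\Delta_d=1$, so it attains this bound at $\ell_0$. Repeating it and padding the central answer with zeros attains the bound at every smaller rational $\ell>0$. \qed

For Remark~\ref{rem:dapac2}, let $D=2$ and let the central answer be empty, so that $\Psi=0$. Put $T=\U(1,v_1)\setminus\{\bv\}$. Both $W_{\bv}$ and $A_2^{\bv}$ are functions of $(Q^{\bv},\cS,W_{\overline T})$. Hence
\begin{align}
H(A_1^{\bv}\mid Q^{\bv})&=f_1^{\bv}(T)+I(A_1^{\bv};\cS,W_{\overline T}\mid Q^{\bv})\notag\\
&\geq f_1^{\bv}(T)+I(A_1^{\bv};W_{\bv}\mid A_2^{\bv},Q^{\bv})=f_1^{\bv}(T)+L,
\end{align}
by \eqref{eq:correct} and \eqref{eq:single}. Add the corresponding inequality for server $2$ and average over $\bv$. This gives $\Delta_dL\geq G(K-1)+2L\geq(K+1)L$.

A simple conditional disclosure of secrets \cite{GIKM} attains this bound without queries. With independent uniform masks $s_1,\ldots,s_K\in\F_q^L$, server $1$ returns $W_{(v_1,k)}+s_k$ for all $k\in[K]$, and server $2$ returns $s_{v_2}$. \qed

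\section{Proof of Theorem \ref{thm3}: Proposed Scheme 2}\label{sec:s2}
In this scheme, a dedicated server takes over the role of the central server within its own slice. The other servers do not know which slice this is, so they answer for every possibility, as in \cite{JMM}.

\begin{example}
Add to Example~\ref{ex1} a third sensitive attribute with values $x$ and $y$, let $\bv=(a,2,y)$, and let server $3$ be its dedicated server. Server $3$ returns its three symbols from Table~\ref{tab1}, computed on the messages ending in $y$. Servers $1$ and $2$ each return one symbol for $x$ and one for $y$, with independent sets of masks for the two values. The user obtains $2$ message symbols from $7$ downloads. The rate is $\frac27$, compared with $\frac14$ in \cite{JMM}.
\end{example}

\subsection{Proposed Scheme 2}
Let $L=D-1$. The central server is not queried.

\subsubsection{Query Construction}
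The user draws independent uniform vectors $h_{\bu}\in\F_q^{D-1}$. Server $D$ receives $(h_{\bu})_{\bu\in\U(D,v_D)}$. Server $n<D$ receives $(h_{\bu}^{(n)})_{\bu\in\U(n,v_n)}$, defined by \eqref{eq:query}.

\subsubsection{Answer Generation}
For each $c\in[K]$, the servers share an independent copy $(s_0^{c},s_{nk}^{c})$ of the masks of Scheme~1 for $D-1$ attributes. Server $D$ returns the central answer of Scheme~1 on the $(D-1)$-dimensional array $\U(D,v_D)$, using copy $v_D$. Server $n<D$ returns the $K$ symbols
\begin{align}\label{eq:answer2}
\sum_{\bu\in\U(n,v_n)\cap\U(D,c)}(h_{\bu}^{(n)})^TW_{\bu}+s_{nv_n}^{c},\qquad c\in[K].
\end{align}

\paragraph{Correctness} The answer of server $D$ and the symbols \eqref{eq:answer2} with $c=v_D$ form an instance of Scheme~1, so the user recovers $W_{\bv}$. The total download is
\[
(D-1)(K-1)+1+(D-1)K=(D-1)(2K-1)+1,
\]
which gives $\Delta_d=2K-1+\frac1{D-1}$. Running $D$ independent blocks, with each server once in the role of server $D$, equalizes the loads.

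\paragraph{Attribute Privacy} Every server receives independent uniform vectors indexed by its own slice.

\paragraph{Database Secrecy} The instance of Scheme~1 reveals only $W_{\bv}$. For fixed $c\neq v_D$, the masks $s_{nv_n}^{c}$, $n<D$, are linearly independent forms in copy $c$, since each involves a symbol that none of the others does. Different copies are independent. Hence the symbols \eqref{eq:answer2} with $c\neq v_D$ are jointly uniform, and independent of the queries, the messages and the remaining answers.

\subsection{Time-Sharing and Proof of Remark \ref{rem:compare}}\label{sec:share}
Use Scheme~2 on a fraction $\lambda$ of each message and Scheme~1 on the rest. Then
\begin{align}
\Delta_c=(1-\lambda)\Big(K-1+\frac1D\Big),\qquad\Delta_d=1-\lambda+\lambda\Big(2K-1+\frac1{D-1}\Big).
\end{align}
As $\lambda$ runs over the rationals in $[0,1]$, the load ratio runs over all rationals $\ell\geq\ell_0$ and $\infty$. Also,
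\[
2\Delta_c+\Delta_d=2K-1+\frac{2(1-\lambda)}{D}+\frac{\lambda}{D-1}\leq2K-1+\frac2D.
\]
By \eqref{eq:convert}, this proves \eqref{eq:inner} and completes the proof of Theorem~\ref{thm3}.

The trade-off of \cite{MU} time-shares three schemes, whose pairs $(\Delta_c,\Delta_d)$ are
\[
(K,1),\qquad\Big(\frac{2K}{D+1},\frac{2K(D-1)}{D+1}\Big),\qquad(0,2K).
\]
Every mixture has $2\Delta_c+\Delta_d\geq2K$, which exceeds $2K-1+\frac2D$ for $D\geq3$. This gives a strict improvement for $\ell\geq\ell_0$. Every mixture with $\ell>\frac1{KD}$ has $\Delta_d>1$, so Remark~\ref{rem:small} gives a strict improvement for $\frac1{KD}<\ell\leq\ell_0$. \qed

\section{Proof of Theorem \ref{thm4}: Converse for the Trade-Off}\label{sec:c2}
The proof of Theorem~\ref{thm2} charges each dedicated server for its entropy increase in all directions. Lemma~\ref{lem:peel} allows us to charge it only for the directions that come after its own, apart from a small term caused by the point $\bv$. If the directions grow at random times, this halves the charge on average.

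\subsection{A Refined Box Inequality}
\begin{lemma}\label{lem:refined}
Let $D\geq3$. For every $\ba\in[K]^D$ and every ordering $n_1,\ldots,n_D$ of $[D]$,
\begin{align}\label{eq:refined}
L\leq{}&\Psi(\ba)-\Psi(\ba-\one)+\sum_{i=1}^D\Big[\Phi_{n_i}(\ba)-\Phi_{n_i}\Big(\ba-\sum_{l>i}e_{n_l}\Big)\Big]\notag\\
&+\frac{\Phi_{n_D}(\ba)-\Phi_{n_D}(\ba-e_{n_{D-1}})}{a_{n_1}a_{n_2}\cdots a_{n_{D-2}}}.
\end{align}
\end{lemma}
\begin{proof}
Average \eqref{eq:peel} using \eqref{eq:avg1} and \eqref{eq:avg2}. This gives \eqref{eq:refined} with its last term replaced by $\E[f(X_D)-f(X_D\setminus\{\bv\})]$, where $f=f_{n_D}^{\bv}$. Condition on $B$, $v_{n_D}$ and $v_{n_{D-1}}$. This fixes $f$, $X_D$ and the set
\[
P=\{\bu\in X_D:u_{n_{D-1}}=v_{n_{D-1}}\},\qquad|P|=a_{n_1}\cdots a_{n_{D-2}},
\]
and leaves $\bv$ uniform on $P$. Adding the points of $P$ to $X_D\setminus P$ one at a time, and using the last assertion of Lemma~\ref{lem:basic}(ii), we get
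\[
\sum_{\bu\in P}\big[f(X_D)-f(X_D\setminus\{\bu\})\big]\leq f(X_D)-f(X_D\setminus P).
\]
The expectation of the right side is $\Phi_{n_D}(\ba)-\Phi_{n_D}(\ba-e_{n_{D-1}})$. Dividing by $|P|$ proves the lemma.
\end{proof}

\subsection{Randomly Growing Boxes}
Let $\theta_1,\ldots,\theta_D$ be independent and uniform on $(0,1)$. They are almost surely distinct. Direction $n$ \emph{grows} at the times $\theta_n,\theta_n+1,\ldots,\theta_n+K-1$. Let $a_n(t)$ be the number of these times that are at most $t$, and put
\[
\psi(t)=\Psi(\ba(t)),\qquad\phi_n(t)=\Phi_n(\ba(t)),\qquad0\leq t\leq K.
\]
These are nondecreasing step functions that vanish at $0$, and $\ba(K)=K\one$. The function $\phi_n$ does not depend on $\theta_n$. Its jumps occur in the set $J_n$ of growth times of the other directions, and we write $\delta_n(s)\geq0$ for its jump at $s\in J_n$. For $s\geq0$, define
\[
p(s)=\max\{1,\lfloor s\rfloor\}^{D-2}.
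\]

Fix $t\in[1,K]$. Each direction $n$ has exactly one growth time $t_n\in(t-1,t]$. Apply Lemma~\ref{lem:refined} to $\ba(t)$, ordering the directions by increasing $t_n$. Then
\[
\ba(t)-\one=\ba(t-1),\qquad\ba(t)-\sum_{l>i}e_{n_l}=\ba(t_{n_i}).
\]
With $s=t_{n_{D-1}}$, the last numerator in \eqref{eq:refined} is $\delta_{n_D}(s)$. The denominator is at least $\lfloor t\rfloor^{D-2}\geq p(s)$. Therefore
\begin{align}\label{eq:time}
L\leq\psi(t)-\psi(t-1)+\sum_{n=1}^D\sum_{s\in J_n}\delta_n(s)\Big[\mathbb{I}\{t_n<s\leq t\}+\frac{\mathbb{I}\{s<t_n,\ J_n\cap(s,t]=\emptyset\}}{p(s)}\Big],
\end{align}
where $\mathbb{I}$ denotes an indicator. Set
\[
\kappa=\frac{6}{D(D+1)},\qquad w(t)=\frac{p(t-1)}{p(t-1)+\kappa}.
\]
The weight $w$ is nondecreasing and at most $1$. We multiply \eqref{eq:time} by $w(t)$, integrate over $t\in[1,K]$, and take expectations.

\paragraph{Central Server} Each jump of $\psi$ contributes to $\psi(t)-\psi(t-1)$ for a set of $t$ of length at most $1$. The total contribution of the central server is thus at most $\psi(K)=\Psi(K\one)$.

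\paragraph{Dedicated Servers} Fix $n$ and condition on $(\theta_m)_{m\neq n}$. For each $t$, the time $t_n$ is uniform on $(t-1,t]$. For $s\in J_n$, let $r(s)\leq1$ be the distance from $s$ to the next point of the periodic set $\{\theta_m+k:m\neq n,\ k\in\mathbb{Z}\}$.

The first indicator in \eqref{eq:time} has mean $1-(t-s)$ if $0\leq t-s<1$, and is zero otherwise. The second has mean $t-s$ if $0\leq t-s<r(s)$, and is zero otherwise. In both ranges, $w(t)\leq\frac{p(s)}{p(s)+\kappa}$. After integration over $t$, the jump at $s$ therefore contributes at most
\begin{align}\label{eq:charge}
\delta_n(s)\,\frac{p(s)}{p(s)+\kappa}\Big(\frac12+\frac{r(s)^2}{2p(s)}\Big)=\frac{\delta_n(s)}{2}\cdot\frac{p(s)+r(s)^2}{p(s)+\kappa}.
\end{align}

Now index the points $s\in J_n$ by their rank, and condition only on the relative order of the $D-1$ variables $\theta_m$, $m\neq n$. This order determines $\delta_n(s)$ and $p(s)$. It is independent of the $D$ spacings into which these variables cut $(0,1)$. The distance $r(s)$ is either one spacing or the sum of the two end spacings. Its distribution is $\mathrm{Beta}(1,D-1)$ or $\mathrm{Beta}(2,D-2)$, with second moment $\frac{2}{D(D+1)}$ or $\frac{6}{D(D+1)}$, respectively. In either case $\E[r(s)^2]\leq\kappa$, so the conditional expectation of \eqref{eq:charge} is at most $\delta_n(s)/2$. Summing over $s$, server $n$ contributes at most $\Phi_n(K\one)/2$.

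Combining these contributions with \eqref{eq:budget} gives
\begin{align}
\Delta_c+\frac{\Delta_d}{2}\geq\int_1^Kw(t)\,dt\geq K-1-\kappa\int_0^{K-1}\frac{ds}{p(s)}=K-1-\frac{\gamma_{D,K}}{2}.
\end{align}
This is the first assertion of Theorem~\ref{thm4}, and \eqref{eq:outer} follows from \eqref{eq:convert}. \qed

\section{Conclusion}\label{sec:end}
For $D,K\geq2$, we determined the optimal download cost and the minimum common randomness of HetDAPAC to within $\frac1D$ symbols per message symbol. The rate--load ratio trade-off is now known exactly for $\ell\leq\ell_0$. For $D\geq3$ and larger $\ell$, it is known up to a factor that tends to $1$ as $K$ grows.

We have not determined the exact capacity. Remark~\ref{rem:two} shows that $\frac{D}{DK+1}$ is not its value for $D=2$. Our upper bound $\frac1K$ does not use database secrecy, which may leave room to strengthen it. For the trade-off, an additive gap of at most $1+\frac2D+\gamma_{D,K}$ remains in $2\Delta_c+\Delta_d$, and the case $D=2$ with $\ell_0<\ell<\infty$ is not settled. Colluding servers and users who deviate from the prescribed queries lie outside the model considered here.

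\end{document}
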